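# Gaussian Process Gradient Matching Attains the Cramér–Rao Bound with Logarithmically Many Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process gradient matching estimates the parameters of an ODE without solving it, and quadrature Fourier features make its cost nearly linear in the number $N$ of observations. The guarantees for these features compare the approximate objective with the exact one. We analyze the estimated parameters themselves. For analytic dynamics, possibly with unobserved components, we prove that ODIN-S with $O(\log N)$ features and hyperparameters fitted by marginal likelihood is $\sqrt N$-consistent and asymptotically normal. If the mismatch variance tends to zero slowly, it is asymptotically equivalent to maximum likelihood with an exact solver. We also find a sharp threshold: the lengthscale has to shrink like $(\log N)^{-1/2}$. Above this order, singularities of the solution in complex time can make the parameter error decay more slowly than every power of $N$, even with the exact kernel.

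## 1 Introduction

Gaussian process (GP) gradient matching fits a smooth curve to noisy observations of a dynamical system and requires its derivative to agree approximately with the vector field (Calderhead et al., 2009; Dondelinger et al., 2013; Yang et al., 2021). ODIN (Wenk et al., 2020) turns this idea into a single optimization problem. Angelis et al. (2020) extended the quadrature Fourier features (QFF) of Mutný and Krause (2018) to kernel derivatives and obtained a fast version, ODIN-S. They proved that its objective is close to that of ODIN, and they observed that its estimates improve with more data. A user needs to know more. Do the estimates converge to the true parameters, how fast, and what is lost by never solving the ODE?

**Theory for ODE parameter estimators.** Two-step estimators can be $\sqrt N$-consistent, but are in general inefficient (Brunel, 2008; Gugushvili and Klaassen, 2012). Efficiency can be recovered with numerical integration (Bhaumik and Ghosal, 2017; Dattner and Gugushvili, 2018). The closest result to ours is by Qi and Zhao (2010). They prove efficiency of the spline profiling method of Ramsay et al. (2007), when the spline space and the penalty grow in a prescribed way. In ODIN-S the amount of smoothing is chosen from the data, by a criterion that ignores the ODE. We know of no published limit theorem for this procedure.

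**Theory for the RBF kernel.** A fixed RBF prior learns functions of finite smoothness at a logarithmic rate, while a rescaled one learns analytic functions at a nearly parametric rate (van der Vaart and van Zanten, 2009, 2011). Marginal likelihood tuning is studied by Rousseau and Szabó (2017), by Hadji and Szabó (2021) and, for data drawn from the GP itself, by Qaqish et al. (2026). Brogat-Motte et al. (2026) and Gaudlitz and Wang (2026) analyze kernel methods that recover a function from differential information. These results do not settle the question for ODE parameters, where even a logarithmic loss destroys efficiency. Smoothing that suits a curve can bias a finite-dimensional parameter (Castillo, 2012).

**Contributions.** In this paper, we

- derive the limit law of ODIN-S with learned hyperparameters and $O(\log N)$ features, allowing for unobserved components;
- show that it attains the Cramér–Rao bound when the mismatch variance $\gamma$ tends to zero slowly, and that a fixed $\gamma$ costs only $O(\gamma^2)$ in variance;
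- obtain the same accuracy and valid confidence regions from one linearized step, for fully observed systems that are affine in the parameters;
- identify $(\log N)^{-1/2}$ as the critical lengthscale, and compute the exact exponent of the parameter bias above it for a quadratic ODE;
- show that a fixed jitter makes the method inconsistent.

## 2 Background

### 2.1 Quadrature Features

The RBF kernel on $[0,1]$ is $k(t,t')=\rho\exp(-(t-t')^2/(2l^2))$. Let $\omega_q$ and $W_q$ be the nodes and weights of Gauss–Hermite quadrature of order $m$. The QFF kernel is

$$\tilde k(t,t')=\frac{\rho}{\sqrt\pi}\sum_{q=1}^m W_q\cos\big(\sqrt2\,\omega_q(t-t')/l\big)=\phi(t)^T\phi(t'),\qquad \phi(t)\in\mathbb R^{2m}.$$

Put $E_m=\rho\,(e/(4l^2m))^m$. The bounds of Mutný and Krause (2018) and Angelis et al. (2020) state that on $[0,1]^2$

$$|k-\tilde k|\le E_m,\qquad |\partial_t(k-\tilde k)|\le \frac{2e}{l^2}E_{m-2},\qquad |\partial_t\partial_{t'}(k-\tilde k)|\le\frac{2e}{l^4}E_{m-3}.\tag{1}$$

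They decay exponentially in $m$ when $l\ge m^{-1/2}$.

### 2.2 Parameter Inference with ODIN-S

Let $x^*:[0,1]\to\mathbb R^K$ solve $\dot x=f(x,\theta^*)$ with $\theta^*\in\mathbb R^p$. The initial value is unknown. For the components $j$ in a set $O$ we observe

$$y_{ji}=x_j^*(t_i)+\xi_{ji},\qquad t_i=i/N,\quad i=0,\dots,N-1,$$

with independent $\xi_{ji}\sim\mathcal N(0,\sigma_j^2)$.

Each component has its own kernel. Let $\Phi_j$ and $\Phi_j'$ have columns $\phi(t_i)$ and $\phi'(t_i)$. For a jitter $\lambda$, set

$$C_j=\Phi_j^T\Phi_j,\qquad D_j=\Phi_j'^T\Phi_j(C_j+\lambda I)^{-1},\qquad A_j=\Phi_j'^T\Phi_j'-D_j\Phi_j^T\Phi_j'.$$

ODIN-S first fits $(\rho_j,l_j,\hat\sigma_j)$ by marginal likelihood, that is, by minimizing

$$\mathcal L_j(\rho,l,\sigma)=y_j^T(C_j+\sigma^2I)^{-1}y_j+\log\det(C_j+\sigma^2I).$$

It then minimizes, over the states $x\in\mathbb R^{K\times N}$ and over $\theta$,

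$$\mathcal R=\sum_j\Big[x_j^T(C_j+\lambda I)^{-1}x_j+z_j^T(A_j+\gamma_jI)^{-1}z_j\Big]+\sum_{j\in O}\frac{|y_j-x_j|^2}{\hat\sigma_j^{2}},\tag{2}$$

where $z_j=f_j(x,\theta)-D_jx_j$. When the mismatch variances $\gamma_j$ are learned, $\sum_j\log\det(A_j+\gamma_jI)$ is added to $\mathcal R$.

## 3 ODIN-S as a Statistical Estimator

### 3.1 A Penalized Form of the Risk

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. A subscript $N$ denotes their versions averaged over the grid. Let $\|\cdot\|_{\mathcal H}$ be the reproducing kernel Hilbert space norm of the kernel in use.

Let $S$ be diagonal with entries $\sigma_j^{-2}$ for $j\in O$ and $0$ otherwise. Define $\hat S$ in the same way from $\hat\sigma_j$, and let $\Gamma=\operatorname{diag}(\gamma_j)$. Then

$$\mathcal R=\min_s\Big\{\|s\|_{\mathcal H}^2+\frac N\lambda\|x-s\|_N^2+N\|\hat S^{1/2}(y-x)\|_N^2+N\|\Gamma^{-1/2}(s'-f(x,\theta))\|_N^2\Big\}.\tag{3}$$

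To see this, put $Z=(x_j,f_j(x,\theta))$, $\Psi=(\Phi_j,\Phi_j')$ and $\Sigma=\operatorname{diag}(\lambda I,\gamma_jI)$. By block inversion, the bracket in (2) equals

$$Z^T(\Psi^T\Psi+\Sigma)^{-1}Z=\min_\alpha\big\{|\alpha|^2+|\Sigma^{-1/2}(Z-\Psi^T\alpha)|^2\big\}.$$

The case $\lambda=0$ is understood as a limit, in which $x=s$ on the grid. With the exact kernel, (3) is the risk of ODIN. We write $\hat s$ for the function $s$ at a minimizer.

### 3.2 Assumptions and Tuning

We make two assumptions on the model.

**(M1)** $f$ is smooth, and real analytic near $\{(x^*(t),\theta^*):t\in[0,1]\}$. The true value $\eta^*$ of $\eta=(\theta,x(0))$ is interior to a compact set $\Xi$. Every $\eta\in\Xi$ gives a solution $X_\eta$ on $[0,1]$.

**(M2)** No other $\eta\in\Xi$ produces the same observed components as $\eta^*$. With $U=\partial_\eta X_\eta|_{\eta^*}$, the Fisher information $\int_0^1U^TSU\,dt$ is invertible.

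The risk is minimized subject to $(\theta,x(t_0))\in\Xi$. The algorithm is tuned as follows.

**(T1)** $C_0\log N\le m\le\log^2N$, where $C_0\ge6$ is a constant that depends only on $x^*$.

**(T2)** For $j\in O$, the triple $(\rho_j,l_j,\hat\sigma_j)$ lies in $[1,N]\times[m^{-1/2},1]\times[\sigma_-,\sigma_+]$, where $0<\sigma_-\le\sigma_j\le\sigma_+$. With probability tending to one,

$$\mathcal L_j(\rho_j,l_j,\hat\sigma_j)\le\min_{\sigma\in[\sigma_-,\sigma_+]}\mathcal L_j(N,m^{-1/2},\sigma)+m.$$

Unobserved components use the *reference point* $(\rho,l)=(N,m^{-1/2})$.

**(T3)** $0\le\lambda\le1/N$. Either all $\gamma_j=\gamma_N$, or the $\gamma_j$ are learned subject to $\gamma_j\ge\gamma_N$. Here $\gamma_N\to\gamma\in[0,\infty)$, and $1/\gamma_N$ is bounded by a power of $\log N$.

The global minimizer of $\mathcal L_j$ over the stated range satisfies (T2). So does any search that does at least as well as the reference point. Some lower bound on a learned $\gamma_j$ is needed, because $A_j$ is singular and the log-determinant is unbounded below.

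### 3.3 The Linearized Dynamics

Let $f_x$ and $f_\theta$ be the derivatives of $f$ along the true solution, and put

$$L(v,h)=v'-f_xv-f_\theta h.$$

Let $Gg$ be the solution of $v'=f_xv+g$ with $v(0)=0$. We view $G$ as an operator on $L^2$ and define

$$J=S^{1/2}U,\qquad M=S^{1/2}GG^*S^{1/2},\qquad \mathcal I_\gamma=J^*(1+\gamma M)^{-1}J.$$

Thus $\mathcal I_0$ is the Fisher information, and every $\mathcal I_\gamma$ is invertible by (M2). The operator $M$ is the covariance that white process noise would induce in the standardized observations.

## 4 Theoretical Results

### 4.1 Limit Law and Efficiency

**Theorem 1.** *Assume (M1), (M2) and (T1)–(T3), and let $\hat\theta$ belong to any global minimizer of the ODIN-S objective. Then*

$$\sqrt N(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,V_\gamma),\qquad V_\gamma=\big[\mathcal I_\gamma^{-1}J^*(1+\gamma M)^{-2}J\,\mathcal I_\gamma^{-1}\big]_{\theta\theta}.$$

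*The matrix $V_0=[\mathcal I_0^{-1}]_{\theta\theta}$ is the Cramér–Rao bound, and $0\preceq V_\gamma-V_0=O(\gamma^2)$. If $\gamma_N\to0$, then*

$$\hat\theta-\theta^*=\Big[\mathcal I_0^{-1}\frac1N\sum_iU(t_i)^TS\xi_i\Big]_\theta+o_P(N^{-1/2}).\tag{4}$$

The right side of (4) is also the expansion of the maximum likelihood estimator computed with an exact solver (Jennrich, 1969). The two estimators therefore differ by $o_P(N^{-1/2})$, however slowly $\gamma_N$ tends to zero.

For fixed $\gamma>0$, ODIN-S behaves like generalized least squares with working covariance $1+\gamma M$. It is then strictly inefficient already for $\dot x=\theta$.

The proof is in Appendix B. It uses the familiar fact that the bias of a penalized estimator of a smooth functional is a product of two approximation errors (see Shen, 1997). One error concerns the trajectory, and marginal likelihood reduces it to $N^{-1/2}$ times a power of $\log N$. The other concerns an influence function, which marginal likelihood never sees. That function solves an analytic ODE, so every kernel in the search range approximates it with error smaller than any negative power of $\log N$. This removes the logarithms.

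### 4.2 One Linearized Step and Confidence Regions

Suppose that all components are observed and that $f$ is affine in $\theta$, as in the Lotka–Volterra and Lorenz systems. Then no nonconvex minimization of the risk is needed.

1. Compute the GP regression mean $s^\circ$ with hyperparameters satisfying (T2).
2. Compute $\theta^\circ=\arg\min_\theta\|(s^\circ)'-f(s^\circ,\theta)\|_N$.
3. In (3), take $\lambda=0$ and $\Gamma=\gamma_NI$. Replace $f$ by its first-order Taylor expansion at $(s^\circ(t_i),\theta^\circ)$, and minimize without constraints.

Steps 2 and 3 are linear least squares problems with $O(m)$ unknowns. Let $\hat\Sigma$ be $2N$ times the $\theta\theta$ block of the inverse Hessian in step 3.

**Theorem 2.** *In this setting, and under the assumptions of Theorem 1, the output of step 3 satisfies the conclusions of Theorem 1. Moreover $\hat\Sigma\to[\mathcal I_\gamma^{-1}]_{\theta\theta}\succeq V_\gamma$ in probability. Wald regions based on $\hat\Sigma/N$ are asymptotically exact if $\gamma=0$ and conservative if $\gamma>0$.*

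If step 1 compares a bounded number of pairs $(\rho,l)$, including the reference point, the whole procedure takes $O(Nm^2)$ arithmetic operations. This is $O(N\log^2N)$ when $m\asymp\log N$.

### 4.3 The Critical Lengthscale

With $m\asymp\log N$, the reference point has $l\asymp(\log N)^{-1/2}$. No lengthscale of larger order works in general, because solutions of nonlinear ODEs usually have singularities in complex time.

**Theorem 3.** *Suppose that $x_j^*$ does not extend to an entire function, and let $l_N^2\log N\to\infty$. Let $\hat s_j$ be any estimator with $\|\hat s_j\|_{\mathcal H}=O_P(N)$, for an exact or QFF kernel with possibly random $\rho\le N$ and $l\ge l_N$. Then there is no $c>0$ for which $\|\hat s_j-x_j^*\|=O_P(N^{-c})$.*

The ODIN-S fit satisfies the norm bound, as one sees by comparing its risk with that of $s_j=x_j^*(0)\tilde k(\cdot,0)/\rho_j$. In the range $l\ge m^{-1/2}$, the theorem therefore rules out $m=o(\log N)$. It also shows that marginal likelihood has to shrink the lengthscale in order to achieve the rate in Lemma 9.

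Every nonconstant positive Lotka–Volterra orbit has a component that is not entire. Indeed, each component is an affine function of the logarithmic derivative of the other. If both were entire, the lemma on the logarithmic derivative (Hayman, 1964) would make them polynomials, and periodicity would make them constant.

A slowly converging trajectory need not imply slowly converging parameters. The next theorem shows that the parameters do suffer. Consider second-order decay,

$$\dot x=-\theta x^2,\qquad x^*(t)=\frac1{\theta^*(t+a)},\qquad \theta^*,a>0.$$

The pole at $-a$ lies on the Bernstein ellipse of $[0,1]$ with parameter $\beta(a)=1+2a+2\sqrt{a+a^2}$. Let $\Xi\subset(0,\infty)^2$ be a compact neighborhood of the true value.

**Theorem 4.** *Use the true $\sigma$, a fixed $\gamma>0$ and $\lambda=0$. Use the exact kernel, or QFF with $6\log N\le m\le\log^2N$. Let $1\le\rho_N\le N$ and $l_N\le1$ be deterministic with $l_N^2\log N\to\infty$. Define $n$ by*

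$$n\log(nl_N^2)=\log(N\rho_N),$$

*so that $n=o(\log N)$. For every $\theta^*>0$ there is a dense $G_\delta$ set of $a>0$ for which, along a subsequence of sample sizes,*

$$\theta^*-\hat\theta=\beta(a)^{-(2+o_P(1))n}.$$

*In particular, $\hat\theta$ converges at no polynomial rate.*

For fixed $(\rho,l)$ the error is $N^{-(2\log\beta+o_P(1))/\log\log N}$. The decay rate is underestimated, which moves the pole away from the observation window. On the same model, Theorem 1 gives the rate $N^{-1/2}$ at the reference point. The order $(\log N)^{-1/2}$ is therefore sharp for the parameter as well as for the trajectory. Both theorems are proved in Appendix C.

### 4.4 Fixed Jitter

By (3), the jitter lets the states absorb part of the observation noise. This acts as a penalty on the sensitivity of $f$ to the state, and its effect does not average out.

**Proposition 5.** *Consider $\dot x=\theta x$ with $\theta^*\ne0$, under (M1), (M2), (T1) and (T2). Keep $\lambda>0$ and $\gamma>0$ fixed. Then there is $c>0$ such that $P(|\hat\theta|\le|\theta^*|-c)\to1$.*

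The proof is in Appendix D.

## 5 Conclusion

For analytic systems, GP gradient matching can be as accurate as maximum likelihood with numerical integration, to first order in $N$. Logarithmically many deterministic features suffice, and marginal likelihood finds suitable hyperparameters. An accurate kernel approximation is not enough by itself: the lengthscale must be free to shrink, and the jitter must vanish.

The results are asymptotic, on a fixed time interval, and we report no experiments. The necessity of $\log N$ features is proved for the trajectory, in the range $l\ge m^{-1/2}$. The lower bound for the parameter is proved for one equation. When the singularity is far from the observation window, that bias may exceed the noise only for extremely large $N$.

## References

- E. Angelis, P. Wenk, B. Schölkopf, S. Bauer and A. Krause. SLEIPNIR: Deterministic and provably accurate feature expansion for Gaussian process regression with derivatives. arXiv:2003.02658, 2020.
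- P. Bhaumik and S. Ghosal. Efficient Bayesian estimation and uncertainty quantification in ordinary differential equation models. *Bernoulli*, 23, 2017.
- L. Brogat-Motte, J. Bona-Pellissier, G. Meanti and L. Rosasco. Fast learning rates for physics-informed kernel methods. arXiv:2609.18901, 2026.
- N. Brunel. Parameter estimation of ODE's via nonparametric estimators. *Electron. J. Stat.*, 2, 2008.
- B. Calderhead, M. Girolami and N. Lawrence. Accelerating Bayesian inference over nonlinear differential equations with Gaussian processes. *NIPS*, 2009.
- I. Castillo. Semiparametric Bernstein–von Mises theorem and bias, illustrated with Gaussian process priors. *Sankhya A*, 74, 2012.
- I. Dattner and S. Gugushvili. Application of one-step method to parameter estimation in ODE models. *Stat. Neerl.*, 72, 2018.
- F. Dondelinger, D. Husmeier, S. Rogers and M. Filippone. ODE parameter inference using adaptive gradient matching with Gaussian processes. *AISTATS*, 2013.
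- S. Gaudlitz and S. Wang. Bernstein–von Mises theorems for Bayesian probabilistic numerics. arXiv:2609.04124, 2026.
- S. Gugushvili and C. Klaassen. $\sqrt n$-consistent parameter estimation for systems of ordinary differential equations: bypassing numerical integration via smoothing. *Bernoulli*, 18, 2012.
- A. Hadji and B. Szabó. Can we trust Bayesian uncertainty quantification from Gaussian process priors with squared exponential covariance kernel? *SIAM/ASA J. Uncertain. Quantif.*, 9, 2021.
- W. Hayman. *Meromorphic Functions*. Oxford, 1964.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
- R. Jennrich. Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.*, 40, 1969.
- M. Mutný and A. Krause. Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. *NeurIPS*, 2018.
- A. Qaqish, S. Banerjee and D. Li. Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080, 2026.
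- X. Qi and H. Zhao. Asymptotic efficiency and finite-sample properties of the generalized profiling estimation of parameters in ordinary differential equations. *Ann. Statist.*, 38, 2010.
- J. Ramsay, G. Hooker, D. Campbell and J. Cao. Parameter estimation for differential equations: a generalized smoothing approach. *J. R. Stat. Soc. B*, 69, 2007.
- J. Rousseau and B. Szabó. Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.*, 45, 2017.
- X. Shen. On methods of sieves and penalization. *Ann. Statist.*, 25, 1997.
- I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*, 52, 2006.
- L. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
- A. van der Vaart and H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.*, 37, 2009.
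- A. van der Vaart and H. van Zanten. Information rates of nonparametric Gaussian process methods. *JMLR*, 12, 2011.
- P. Wenk, G. Abbati, M. Osborne, B. Schölkopf, A. Krause and S. Bauer. ODIN: ODE-informed regression for parameter and state inference in time-continuous dynamical systems. *AAAI*, 2020.
- S. Yang, S. Wong and S. Kou. Inference of dynamic systems from noisy and sparse data via manifold-constrained Gaussian processes. *PNAS*, 118, 2021.

## Appendix A. Approximation and Marginal Likelihood

Throughout, $N$ is large. We write $a_N\lessapprox b_N$, or $a_N=\tilde O(b_N)$, if $a_N=O_P(b_N\log^CN)$ for some constant $C$. The letter $\mathcal G$ denotes a family of functions that extend holomorphically, with a common bound, to a fixed complex neighborhood of $[0,1]$. We always include $0$ in $\mathcal G$.

### A.1 Reduction to Polynomials

Gauss quadrature does not overestimate even moments, because its remainder has the sign of the $2m$-th derivative. The reproducing property therefore gives, for both the exact and the QFF kernel,

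$$\|s^{(q)}\|_\infty\le\|s\|_{\mathcal H}\,(\rho\,2^qq!)^{1/2}\,l^{-q}.\tag{5}$$

Hence the Taylor polynomial $P$ of $s$ at $1/2$, of degree less than $d$, satisfies

$$\|s-P\|_\infty\le\sqrt\rho\,\|s\|_{\mathcal H}\Big(\frac e{2l^2d}\Big)^{d/2}.\tag{6}$$

The same bound, multiplied by $(2d)^2$, holds for the first two derivatives.

**Lemma 6.** *Let $w=s-g$ with $g\in\mathcal G$ and $\|s\|_{\mathcal H}\le N^2$. Uniformly over all such $w$, and over all kernels with $\rho\le N$ and $l\ge1/\log N$,*

$$\|w\|_{C^2}\lessapprox\min(\|w\|_N,\|w\|)+N^{-3},\qquad |\langle\xi_j,w\rangle_N|\lessapprox N^{-1/2}\|w\|_N+N^{-3}.$$

*Proof.* Let $d=\lceil\log^3N\rceil$. By (6) and the geometric convergence of Chebyshev series on $\mathcal G$, the function $w$ is within $N^{-3}$ in $C^2$ of a polynomial $P$ of degree at most $d$.

Markov's inequality gives $\|P'\|_\infty\le2d^2\|P\|_\infty$. So $|P|\ge\|P\|_\infty/2$ on an interval of length $1/(4d^2)$, which contains at least $N/(8d^2)$ grid points. Thus

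$$\|P\|_\infty\le6d\min(\|P\|_N,\|P\|).\tag{7}$$

Applying Markov's inequality twice proves the first claim.

For the second, project $\xi_j$ onto the polynomials of degree at most $d$ on the grid. The projection has squared empirical norm $O_P(d/N)$, and it does not depend on the kernel. Now use Cauchy–Schwarz and $\|\xi_j\|_N=O_P(1)$. ∎

The minimizers to which we apply this lemma have $\|s\|_{\mathcal H}^2=O_P(N)$, so its norm condition holds with probability tending to one.

### A.2 The Cost of Approximating a Function

For $g\in H^1[0,1]$ define

$$\mathcal K(g)=\min_s\big\{\|g-s\|_{H^1}^2+\|s\|_{\mathcal H}^2/N\big\}.$$

**Lemma 7.** *If $6\log N\le m\le\log^2N$, $\rho\le N$ and $l\ge m^{-1/2}$, the values of $\mathcal K(g)$ for $k$ and $\tilde k$ agree within a factor $2$.*

*Proof.* Let $\iota:\mathcal H\to H^1$ be the inclusion. Then $\mathcal K(g)=\langle g,(1+N\iota\iota^*)^{-1}g\rangle_{H^1}$. The operators $\iota\iota^*$ of the two kernels differ, in Hilbert–Schmidt norm, by $\|k-\tilde k\|_{H^1\otimes H^1}$. By (1) this is at most $C\rho m^2(e/4)^m\le1/(2N)$. ∎

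**Lemma 8.** *There are $C_0,c>0$, depending only on $\mathcal G$, such that for all $g\in\mathcal G$ and $6\log N\le m\le\log^2N$:*

1. *At the reference point, $\mathcal K(g)\le1/N$ if $m\ge C_0\log N$.*
2. *For all $\rho\in[1,N]$ and $l\in[m^{-1/2},1]$, we have $\mathcal K(g)\le\tau_N^2$, where $\tau_N=\exp(-c\sqrt{\log N})$.*

*Proof.* By Lemma 7 it suffices to treat the exact kernel. We truncate a Fourier transform, as van der Vaart and van Zanten (2009) do, after applying the cutoff of Hörmander (1983, Section 1.4).

Choose $b>0$ so that $\mathcal G$ is bounded within distance $2b$ of $[0,1]$. For $q\ge2$, let $\chi$ be the indicator of $[-b/2,1+b/2]$ convolved with $q$ centered uniform densities of width $b/q$. Then $\chi=1$ on $[0,1]$, its support lies in $[-b,1+b]$, and $\|\chi^{(i)}\|_\infty\le(2q/b)^i$ for $i\le q$. The Leibniz rule and Cauchy's estimates give $\|(g\chi)^{(q)}\|_{L^1}\le(C_1q)^q$. So the Fourier transform of $g\chi$ is at most $(C_1q/|\omega|)^q$ in modulus.

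Let $s$ keep the frequencies $|\omega|\le\Omega=eC_1q$. The Fourier transform of $k$ is $\sqrt{2\pi}\rho l\,e^{-l^2\omega^2/2}$. Hence

$$\mathcal K(g)\le Cq^3e^{-2q}+\frac{C\,e^{l^2\Omega^2/2}}{N\rho l}.$$

For part 1, take $q=\lceil\log N\rceil$ and $C_0$ so large that $l^2\Omega^2\le\log N$. For part 2, take $q=\lceil c'\sqrt{\log N}\rceil$ with $c'$ so small that $\Omega^2\le\log N$. ∎

The constant $C_0$ in (T1) is the one given by part 1 for the components of $x^*$.

### A.3 The Fitted Hyperparameters

For $j\in O$, let $s_j^\circ$ be the GP regression mean. For $j\notin O$, let it be the minimizer in $\mathcal K(x_j^*)$.

**Lemma 9.** *Under (M1), (T1) and (T2),*

$$\|s^\circ\|_{\mathcal H}\lessapprox1,\qquad\|s^\circ-x^*\|_{C^2}\lessapprox N^{-1/2},\qquad|\hat S-S|\lessapprox N^{-1/4}.$$

*Proof.* For $j\notin O$, use Lemmas 8 and 6. For $j\in O$, drop the index and write

$$\mathcal L=\min_s\big\{N\|y-s\|_N^2/\sigma^2+\|s\|_{\mathcal H}^2\big\}+N\log\sigma^2+\log\det(I+C/\sigma^2).$$

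The minimum is attained at the GP mean. The last term lies between $0$ and $O(m\log N)$, since $C$ has rank at most $2m$ and trace $N\rho$.

Put $\mathcal L^0(\sigma)=N\|\xi\|_N^2/\sigma^2+N\log\sigma^2$. At the reference point, insert the function from Lemma 8, part 1, and apply Lemma 6. This gives $\mathcal L(N,m^{-1/2},\sigma)\le\mathcal L^0(\sigma)+\tilde O(1)$ for all $\sigma$. At the fitted hyperparameters, Lemma 6 gives

$$\mathcal L\ge\mathcal L^0(\hat\sigma)+\frac{N\|s^\circ-x^*\|_N^2}{2\hat\sigma^2}+\|s^\circ\|_{\mathcal H}^2-\tilde O(1).$$

Apply (T2) with $\sigma=\hat\sigma$. The terms $\mathcal L^0$ cancel, and Lemma 6 yields the first two claims.

Applying (T2) with the true value $\sigma_j$ gives $\mathcal L^0(\hat\sigma)-\mathcal L^0(\sigma_j)\le\tilde O(1)$. The left side is at least $cN(\hat\sigma-\sigma_j)^2-O_P(\sqrt N)$. This proves the last claim. ∎

## Appendix B. Limit Law and Efficiency

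### B.1 Influence Functions

Fix $b\in\mathbb R^p$. For $\gamma\ge0$ define

$$\nu=\mathcal I_\gamma^{-1}(b,0),\qquad\varphi_\gamma=(1+\gamma M)^{-1}J\nu,\qquad\psi=-G^*S^{1/2}\varphi_\gamma,\qquad v=U\nu+\gamma G\psi,$$

and let $h$ be the $\theta$ part of $\nu$.

**Lemma 10.** *We have $S^{1/2}v=\varphi_\gamma$ and $L(v,h)=\gamma\psi$. For all $w\in H^1$ and $\delta\in\mathbb R^p$,*

$$\langle Sv,w\rangle+\langle\psi,L(w,\delta)\rangle=b^T\delta.\tag{8}$$

*Moreover $\psi'=Sv-f_x^T\psi$ and $\psi(0)=\psi(1)=0$. For bounded $\gamma$, the components of $v$ and $\psi$ lie in one family $\mathcal G$.*

*Proof.* First, $S^{1/2}v=J\nu-\gamma M\varphi_\gamma=\varphi_\gamma$. The identity $L(v,h)=\gamma\psi$ follows from the definitions of $U$ and $G$.

Every $w$ can be written as

$$w=U\,(\delta,w(0))+GL(w,\delta).\tag{9}$$

Pair this with $Sv$ and use $J^*\varphi_\gamma=(b,0)$ to obtain (8). Integration by parts in (8), with $\delta=0$, gives the equation and boundary conditions for $\psi$.

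Thus $(v,\psi)$ solves a linear ODE with bounded initial data. Its coefficients are holomorphic and bounded on a fixed convex neighborhood of $[0,1]$. This gives the last claim. ∎

### B.2 Proof of Theorem 1

Write

$$w=\hat s-x^*,\qquad\delta=\hat\theta-\theta^*,\qquad u_i=\hat x_i-\hat s(t_i),\qquad r_i=\hat s'(t_i)-f(\hat x_i,\hat\theta),$$

where $\hat x_i\in\mathbb R^K$ is the fitted state at $t_i$.

**Step 1: comparison.** The point $x=s=s^\circ$, $\theta=\theta^*$, $\Gamma=\gamma_NI$ is feasible with probability tending to one. By Lemmas 9 and 6 and (T3), its risk is at most $N\|\hat S^{1/2}\xi\|_N^2+\tilde O(1)$.

At the minimizer, expand the data term using $y-\hat x=\xi-w-u$. Lemma 6 bounds the cross term between $\xi$ and $w$. Since $\lambda\le1/N$, the jitter term is at least $N^2\|u\|_N^2$, while

$$2N|\langle\hat S\xi,u\rangle_N|\le\tfrac12N^2\|u\|_N^2+O_P(1).$$

Finally, $A_j\succeq0$ has rank at most $2m$. Raising $\gamma_j$ from $\gamma_N$ therefore increases the log-determinant by at least $(N-2m)\log(\gamma_j/\gamma_N)$. Together these bounds give

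$$\|\hat s\|_{\mathcal H}^2+N^2\|u\|_N^2+N\|S^{1/2}w\|_N^2+N\|\hat\Gamma^{-1/2}r\|_N^2+N\sum_j\log\frac{\hat\gamma_j}{\gamma_N}\lessapprox1.\tag{10}$$

In particular, $\hat\gamma_j/\gamma_N=1+\tilde O(1/N)$, and both $\|r\|_N$ and $\max_i|u_i|$ are $\tilde O(N^{-1/2})$.

**Step 2: the parameters and the unobserved components.** By (5) and (10), $\|\hat s''\|_\infty\lessapprox\sqrt N$. Hence

$$\hat s(t_{i+1})=\hat s(t_i)+N^{-1}\big[f(\hat s(t_i)+u_i,\hat\theta)+r_i\big]+\tilde O(N^{-3/2}).$$

This is Euler's scheme for $X_{\hat\eta}$, where $\hat\eta=(\hat\theta,\hat x_0)\in\Xi$, with total perturbation $\tilde O(N^{-1/2})$. Apply the discrete Gronwall inequality in a compact neighborhood of the solutions $X_\eta$, $\eta\in\Xi$. It gives

$$\max_i|\hat s(t_i)-X_{\hat\eta}(t_i)|\lessapprox N^{-1/2}.$$

By (10) and the Lipschitz continuity of these solutions, $\|S^{1/2}(X_{\hat\eta}-x^*)\|\lessapprox N^{-1/2}$. Assumption (M2) and compactness give $|\eta-\eta^*|\le C\|S^{1/2}(X_\eta-x^*)\|$ on $\Xi$. So $|\hat\eta-\eta^*|\lessapprox N^{-1/2}$, and the constraint $\hat\eta\in\Xi$ is inactive with probability tending to one. Lemma 6 and a Taylor expansion of $f$ now give

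$$\|w\|_{C^2}+|\delta|\lessapprox N^{-1/2},\qquad\|r-L(w,\delta)\|_N\lessapprox N^{-1}.\tag{11}$$

**Step 3: the normal equations.** Take $(v,h,\psi)$ from Lemma 10 at $\gamma_N$. Lemma 8, part 2, holds simultaneously for all kernels in the search range. With Lemma 6, it provides $\tilde v$ in the fitted space such that

$$\|\tilde v-v\|_{C^2}\lessapprox\tau_N,\qquad\|\tilde v\|_{\mathcal H}\le C\sqrt N\tau_N.$$

Differentiating (3) with respect to $(s,x,\theta)$ in the direction $(\tilde v,\tilde v,h)$ gives

$$N^{-1}\langle\hat s,\tilde v\rangle_{\mathcal H}+\langle\hat S(w+u-\xi),\tilde v\rangle_N+\langle r,\hat\Gamma^{-1}\hat L(\tilde v,h)\rangle_N=0.$$

Here $\hat L$ is $L$ with the derivatives of $f$ evaluated at $(\hat x_i,\hat\theta)$. Up to errors $\tilde O(\tau_NN^{-1/2})$, the three terms simplify as follows.

- The first vanishes, by (10).
- The second equals $\langle Sv,w-\xi\rangle_N$, by (10), (11) and Lemmas 6 and 9.
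- The third equals $\langle\psi,L(w,\delta)\rangle_N$, by (11). Indeed, $\hat L(\tilde v,h)=\gamma_N\psi+\tilde O(\tau_N)$ and $1/\gamma_N\lessapprox1$, so $\hat\Gamma^{-1}\hat L(\tilde v,h)=\psi+\tilde O(\tau_N)$.

In the terms without noise, grid averages differ from integrals by $\tilde O(N^{-3/2})$. Also, $\tau_N\log^CN\to0$ for every $C$. So (8) gives

$$b^T\delta=\langle Sv,\xi\rangle_N+o_P(N^{-1/2}).\tag{12}$$

**Step 4: the variance.** The variable $\sqrt N\langle Sv,\xi\rangle_N$ is centered Gaussian with variance $\|\varphi_{\gamma_N}\|_N^2\to\|\varphi_\gamma\|^2=b^TV_\gamma b$. As $b$ is arbitrary, this proves the limit law. If $\gamma_N\to0$, then $v\to U\mathcal I_0^{-1}(b,0)$ uniformly, which proves (4).

Finally, $\varphi_0$ lies in the range of $J$, and $J^*(\varphi_\gamma-\varphi_0)=0$. Hence

$$b^T(V_\gamma-V_0)b=\|\varphi_\gamma-\varphi_0\|^2=O(\gamma^2).\qquad∎$$

For $\gamma>0$, this difference can vanish only if $M\varphi_0$ lies in the range of $J$. For $\dot x=\theta$, that range consists of the affine functions, while $(M\varphi_0)''=-\varphi_0/\sigma^2\ne0$. This proves the strict inefficiency stated in Section 4.1.

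### B.3 Proof of Theorem 2

The matrix $\int f_\theta^Tf_\theta$ is invertible, since $f_\theta h\equiv0$ would imply $U(h,0)\equiv0$. Lemma 9 therefore gives $|\theta^\circ-\theta^*|\lessapprox N^{-1/2}$.

Let $r$ now be the linearized residual. Comparing with $(s^\circ,\theta^\circ)$ as in Step 1 gives (10) with $u=0$. All components are observed, so $\|w\|_{C^2}\lessapprox N^{-1/2}$ by Lemma 6. The bound on $r$ and the invertibility of $\int f_\theta^Tf_\theta$ then give $|\delta|\lessapprox N^{-1/2}$. Thus (11) holds. Steps 3 and 4 apply unchanged, with $\hat L$ evaluated at $(s^\circ,\theta^\circ)$.

For the covariance, $b^T\hat\Sigma b$ is the maximum of $(b^T\zeta)^2$ subject to

$$Q(s,\zeta):=\|s\|_{\mathcal H}^2/N+\|\hat S^{1/2}s\|_N^2+\|\hat L(s,\zeta)\|_N^2/\gamma_N\le1.$$

Put $\Lambda=b^T[\mathcal I_{\gamma_N}^{-1}]_{\theta\theta}b=b^Th$. By (8), $\Lambda=\|\varphi_{\gamma_N}\|^2+\gamma_N\|\psi\|^2$. This shows in particular that $[\mathcal I_\gamma^{-1}]_{\theta\theta}\succeq V_\gamma$.

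Since $Q(\tilde v,h)=\Lambda+o_P(1)$, the maximum is at least $\Lambda-o_P(1)$. Conversely, $Q(s,\zeta)\le1$ implies $\|s\|_{C^2}+|\zeta|\lessapprox1$, by Lemma 6 and the same invertibility. Then (8) and Cauchy–Schwarz give

$$|b^T\zeta|=\big|\langle\hat Sv,s\rangle_N+\langle\psi,\hat L(s,\zeta)\rangle_N\big|+o_P(1)\le\sqrt\Lambda+o_P(1).\qquad∎$$

For the operation count, each pair $(\rho,l)$ needs one singular value decomposition, at cost $O(Nm^2)$. Each value of $\sigma$ then costs $O(m)$. A uniform grid of $N$ values of $\sigma$ satisfies (T2), because $\partial_\sigma\mathcal L_j=O_P(N)$.

## Appendix C. The Critical Lengthscale

### C.1 Proof of Theorem 3

Suppose that the rate holds for some $c\in(0,1]$. For every large $N$ there are then a kernel as in the theorem and a function $s$ with $\|s\|_{\mathcal H}\le N^2$ and $\|s-x_j^*\|\le N^{-c/2}$.

Fix $\epsilon>0$ and take $d=\lceil\epsilon\log N\rceil$. Since $l^2d\to\infty$, the right side of (6) is eventually below $1/N$. So the $L^2$ distance from $x_j^*$ to the polynomials of degree less than $d$ is $O(e^{-cd/(2\epsilon)})$.

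As $\epsilon$ is arbitrary, this distance decays faster than every geometric sequence. By (7) and telescoping, so does the uniform distance. Bernstein's theorem (Trefethen, 2013, Chapter 8) then shows that $x_j^*$ is entire, a contradiction. ∎

### C.2 The Cost of a Pole

For the rest of this appendix, assume the hypotheses of Theorem 4. They imply

$$nl^2\to\infty,\qquad l^{-2}=o(n),\qquad \frac{c\log N}{\log\log N}\le n=o(\log N).$$

Write $g_a(t)=1/(t+a)$.

**Lemma 11.** *Uniformly over functions $g$ that are holomorphic and bounded by a fixed constant in the Bernstein ellipse with parameter $b>1$, we have $\mathcal K(g)\le b^{-(2-o(1))n}$. Locally uniformly in $a>0$, we have $\mathcal K(g_a)=\beta(a)^{-(2+o(1))n}$.*

*Proof.* By Lemma 7 we may use the exact kernel. Fix $\epsilon\in(0,1)$ and let $E(t)=\exp(-(t-\frac12)^2/(2l^2))$. For $P=\sum_qP_q(t-\frac12)^q$, the description of $\mathcal H$ by Steinwart et al. (2006) gives

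$$\rho\|EP\|_{\mathcal H}^2=\sum_qP_q^2\,q!\,l^{2q}.$$

On the ellipse, $|g/E|\le e^{o(n)}$. Let $P$ be the Chebyshev truncation of $g/E$ at degree $d=\lfloor(1-\epsilon)n\rfloor$. Then $\|g-EP\|_{H^1}\le e^{o(n)}b^{-d}$. Since $\|P\|_\infty\le e^{o(n)}$, its coefficients satisfy $|P_q|\le C^n$. Therefore

$$\frac{\|EP\|_{\mathcal H}^2}N\le\frac{e^{O(n)}(nl^2)^d}{N\rho}\le N^{-\epsilon+o(1)}.$$

This is negligible compared with $b^{-2n}=N^{-o(1)}$. Letting $\epsilon\downarrow0$ proves the first claim. Letting $b\uparrow\beta(a)$ gives the upper bound for $g_a$.

For the lower bound, it suffices to consider $\|s\|_{\mathcal H}\le\sqrt N$. By (6) with $d=\lceil(1+\epsilon)n\rceil$, such an $s$ is within $N^{-\epsilon/2+o(1)}$ of a polynomial of degree less than $d$. Put $z=1-2t$, and let $U_d$ be the Chebyshev polynomial of the second kind. The function $U_d(z)\sqrt{1-z^2}$ is bounded by $1$ and orthogonal to all such polynomials. It also satisfies

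$$\int_{-1}^1\frac{U_d(z)\sqrt{1-z^2}}{1+2a-z}\,dz=\pi\beta(a)^{-d-1}.$$

Hence $\|g_a-s\|\ge c\beta(a)^{-d}$ for large $N$. ∎

### C.3 A Formula for the Bias

On $H^1\times\mathbb R$ define

$$B\big((w,\delta),(g,\zeta)\big)=\sigma^{-2}\langle w,g\rangle+\gamma^{-1}\langle L(w,\delta),L(g,\zeta)\rangle.$$

By (9), this inner product is equivalent to the usual one. Let $(v,h,\psi)$ come from Lemma 10 with $b=1$. Then $B((w,\delta),(v,h))=\delta$. Define the quadratic form

$$F(g)=\min_{s,\zeta}\big\{\|(g-s,\zeta)\|_B^2+\|s\|_{\mathcal H}^2/N\big\},$$

and write $F(\cdot,\cdot)$ for its bilinear form. We have $F\asymp\mathcal K$, uniformly in $N$ and locally uniformly in $a$.

**Lemma 12.** *With $\varepsilon^2=\mathcal K(x^*)$, we have $\hat\theta-\theta^*=-F(x^*,v)+o_P(\varepsilon^2)$.*

*Proof.* By Lemma 11, $\varepsilon=N^{-o(1)}$, and $\varepsilon\log^CN\to0$ for every $C$. Restrict to events of probability tending to one on which $\|\xi\|_N\le2\sigma$ and the noise bound of Lemma 6 is at most $N^{-1/3}\|w\|_N+N^{-2}$. The rest of the argument is deterministic and applies to any sequence of data from these events.

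Let $w=\hat s-x^*$, $\delta=\hat\theta-\theta^*$ and $\Delta=(w,\delta)$. The residual is

$$r=\hat s'+\hat\theta\hat s^2=w'+\hat\theta w(2x^*+w)+\delta(x^*)^2.$$

Compare the risk with its value at $\theta^*$ and the minimizer in $\mathcal K(x^*)$. This gives

$$\|w\|_N^2+\|r\|_N^2+\|\hat s\|_{\mathcal H}^2/N\le C\varepsilon^2.$$

By Lemma 6, $\|w\|_{C^2}\to0$. The same lemma lets us replace grid averages by integrals, here and below, with error $\tilde O(1/N)$.

Integrating $r$ against $t(1-t)$ gives $|\delta|\le C\varepsilon$. It follows that $\|\Delta\|_B\le C\varepsilon$, so the constraint is inactive. Put $\vartheta=\|w\|_\infty+|\delta|\le C\varepsilon$. Then $r=L\Delta+O(\vartheta^2)$, and the coefficients of $\hat L-L$ are $O(\vartheta)$.

Fix $Z=(g,\zeta)$. Let $\tilde Z=(\tilde g,\tilde\zeta)$ minimize $\|Z-\tilde Z\|_B^2+\|\tilde g\|_{\mathcal H}^2/N$. Then $\tilde Z$ is bounded in $H^1\times\mathbb R$, and $\|\tilde g\|_{\mathcal H}=O(\sqrt N)$. The normal equation of (3) in the direction $\tilde Z$ reads

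$$\langle\hat s,\tilde g\rangle_{\mathcal H}/N+B(\Delta,\tilde Z)=O(\varepsilon\vartheta+N^{-1/4}).$$

The normal equations for $\tilde Z$ show that $F(x^*,g)=B((x^*,0),Z-\tilde Z)$. In the direction $(\hat s,\delta)=(x^*,0)+\Delta$, they give

$$F(x^*,g)+B(\Delta,Z-\tilde Z)=\langle\hat s,\tilde g\rangle_{\mathcal H}/N.$$

Combining the two equations,

$$B(\Delta,Z)=-F(x^*,g)+O(\varepsilon\vartheta+N^{-1/4}).\tag{13}$$

By Lemma 11 and the density of polynomials, $F(g)\to0$ for each fixed $g\in H^1$. So (13) and Cauchy–Schwarz show that the bounded sequence $\Delta/\varepsilon$ tends weakly to zero. The embedding $H^1\subset C[0,1]$ is compact, hence $\vartheta=o(\varepsilon)$. Now take $Z=(v,h)$ in (13). ∎

### C.4 The Singularity of the Influence Function

**Lemma 13.** *With $z=t+a$,*

$$v=A_2z^{-2}+A_1z^{-1}+E_1(z)+E_2(z)\log z,$$

*where $E_1$ and $E_2$ are entire and $A_2>0$. All four depend continuously on $a$.*

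*Proof.* Here $f_x=-2/z$ and $f_\theta=-(\theta^*z)^{-2}$. Lemma 10 gives $v=\sigma^2(\psi'-2\psi/z)$. Substituting this into $L(v,h)=\gamma\psi$ yields

$$z^2\psi''-(2+\gamma z^2/\sigma^2)\psi=-\kappa,\qquad\kappa=h/(\sigma\theta^*)^2.$$

We have $\kappa>0$, because $h=\|(v,h)\|_B^2$. Continue $\psi$ to all $z>0$.

The only finite singular point is $z=0$, with exponents $-1$ and $2$. The Frobenius method gives

$$\psi=c_{-1}/z+E_3(z)+z^2E_4(z)\log z,$$

with $E_3,E_4$ entire and $E_3(0)=\kappa/2$. This is a linear combination of three fixed functions of $z$, with coefficients continuous in $a$. The stated form of $v$ follows, with $A_2=-3\sigma^2c_{-1}$.

Wherever $\psi\le0$, the equation gives $\psi''<0$. So $\psi$ has no nonpositive local minimum. Suppose that $c_{-1}\ge0$. Then $\psi$ is positive near $z=0$, and it vanishes at $z=a$ and $z=a+1$. It therefore has a nonpositive local minimum in $(0,a+1)$, a contradiction. Hence $A_2>0$. ∎

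### C.5 Proof of Theorem 4

Fix $\theta^*$, and show the dependence on $a$ by writing $F_a$ and $v_a$. The set

$$\mathcal A_N=\{a>0:F_a(g_a,v_a)>F_a(g_a)\}$$

is open. We claim that every $a_0>0$ is a limit of points $a_N\in\mathcal A_N$.

Let $a=a_N$ maximize $e^{\sqrt n\,u}F_u(g_u)$ over $u\in[a_0,a_0+1]$. By Lemma 11, $a\to a_0$ and $F_a(g_a)=\beta(a_0)^{-(2+o(1))n}$.

The inner product $B$ is Lipschitz in $a$, so $F_a\le e^{C|u-a|}F_u$ as quadratic forms. By the choice of $a$,

$$F_a(g_u)\le e^{-(\sqrt n-C)(u-a)}F_a(g_a),\qquad a\le u\le a_0+1.\tag{14}$$

Equality holds at $u=a$. Differentiating there from the right, with $\partial_ug_u=-g_u^2$, gives

$$F_a(g_a,g_a^2)\ge\tfrac12(\sqrt n-C)F_a(g_a).\tag{15}$$

Next, $(E_2(a-u)-E_2(a+t))/(t+u)$ is entire in $t$. Lemma 13 can therefore be rewritten as

$$v_a=A_2g_a^2+A_1g_a-\int_a^{a_0+1}E_2(a-u)\,g_u\,du+R_a,$$

where $R_a$ is holomorphic off $(-\infty,-a_0-1]$. For $a$ near $a_0$, it is uniformly bounded in the ellipse with parameter $\beta(a_0+\frac12)$. Lemma 11 gives $F_a(R_a)=o(F_a(g_a))$.

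By (14) and the triangle inequality for $F_a^{1/2}$, we conclude that $F_a(v_a-A_2g_a^2)\le CF_a(g_a)$. Together with (15) and $A_2\ge c>0$, this gives

$$F_a(g_a,v_a)\ge(c\sqrt n-C)F_a(g_a).$$

This proves the claim.

Each set $\bigcup_{N\ge N_0}\mathcal A_N$ is thus open and dense. By Baire's theorem, the values of $a$ that lie in infinitely many $\mathcal A_N$ form a dense $G_\delta$ set. Fix such an $a$ and the corresponding subsequence. Since $x^*=g_a/\theta^*$, Lemma 12 and Cauchy–Schwarz give, with probability tending to one,

$$c\,\mathcal K(x^*)\le\theta^*-\hat\theta\le C\sqrt{\mathcal K(x^*)\mathcal K(v_a)}.$$

The function $v_a$ is holomorphic off $(-\infty,-a]$. By Lemma 11, the lower bound is $\beta(a)^{-(2+o(1))n}$, and the upper bound is at most $\beta(a)^{-(2-o(1))n}$. ∎

## Appendix D. Proof of Proposition 5

Minimize (3) over each state $x_i$, ignoring the constraint on $x_0$. The $i$-th observation then contributes $Q_\theta(y_i-s(t_i),\,s'(t_i)-\theta s(t_i))$, where

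$$Q_\theta(z_1,z_2)=\min_u\Big\{\frac{u^2}\lambda+\frac{(z_1-u)^2}{\hat\sigma^2}+\frac{(z_2-\theta u)^2}\gamma\Big\}.$$

This quadratic form is positive definite, uniformly over the compact parameter ranges. By Lemma 9, $Q_\theta(1,0)\|\xi\|_N^2$ converges in probability, uniformly in $\theta$, to

$$q(\theta)=\frac{\sigma^2}{\sigma^2+(1/\lambda+\theta^2/\gamma)^{-1}}.$$

Write $y-s=\xi+(x^*-s)$ and expand $Q_\theta$. The cross term pairs $\xi$ with a bounded linear combination of $x^*-s$ and $s'-\theta s$. Both functions are uniformly within $O(N^{-3})$ of polynomials of degree $\lceil\log^3N\rceil$, so the noise bound in the proof of Lemma 6 applies to them. Up to $\tilde O(1/N)$, the cross term is absorbed by the remaining positive term. At the minimizer we obtain

$$\mathcal R/N\ge q(\hat\theta)-o_P(1).$$

For an upper bound, take $\theta$ near $\theta^*$, $s=s^\circ$ and $x_0=s^\circ(0)$, and optimize the other states. This point is feasible with probability tending to one, and it gives

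$$\mathcal R/N\le q(\theta)+C(\theta-\theta^*)^2+o_P(1).$$

Since $q'(\theta^*)\ne0$, some fixed $\theta$ makes the deterministic part strictly smaller than $q(\theta^*)$. The function $q$ is continuous and strictly increasing in $|\theta|$, which proves the claim. ∎
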